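# Emergence of Zipf's Law from Pairwise Choices of Least Effort

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-effort derivations of Zipf's law usually owe the exponent 1 to a particular cost function or to a tuned parameter. We show that neither is needed if speakers compare signals two at a time and favour the easier one, while hearers require the entropy of the $n$ signals to be at least $(\nu+o(1))\log n$, with $0<\nu<1$. The comparisons may be noisy and intransitive. We assume that a signal rarely wins against another whose rank in difficulty is smaller by a factor $n^{\epsilon}$, for any fixed $\epsilon>0$. For large $n$ exactly one admissible code is then unbeatable. Between ranks $n^{o(1)}$ and $n/2$ its frequencies equal $1/[\beta(r+b)]$ up to a factor $n^{o(1)}$. The factor is bounded if the comparisons have bounded resolution, and in that case we give a necessary and sufficient condition for the exact asymptotic law. For $n$ equiprobable meanings, $\log b$ equals the absolute difference between the efforts of speaker and hearer, up to $o(\log n)$. Zipf's law therefore holds at all polynomial ranks if and only if the symmetry condition of Corominas-Murtra, Fortuny and Solé holds asymptotically. Finally, under a slowly varying entropy requirement, a growing code subject to weak pairwise selection and to the Minimum Discrimination Information Principle converges to the unbeatable code from every initial condition.

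## I. Introduction

Order the words of a text from the most to the least frequent. Zipf's law [1] says that the frequency $q(r)$ of the $r$-th word is roughly proportional to $1/r$. Mandelbrot's refinement [2] reads

$$q(r)\propto (r+b)^{-\gamma},$$

and the observed values of $\gamma$ lie near 1. Mechanisms unrelated to effort can produce such laws [3,4]. Zipf attributed his to a conflict between speakers, who would like to use a few easy words, and hearers, who need many different ones. The question is whether this conflict yields the law robustly.

The static formalizations do not. Minimizing a mean cost at given entropy produces a power law only if the cost is logarithmic in the rank [2,5,6]. The exponent is then a Lagrange multiplier or, in a recent version, a ratio of two slopes [7]. The model of Ferrer i Cancho and Solé [8] postulates no cost function. However, Zipf's law appears among its minimizers at a single value of its parameter, and there only in a vanishing fraction of them [9,10].

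Corominas-Murtra, Fortuny and Solé [11], building on [12,13], proposed to study a growing code. They expressed Zipf's balance as a *symmetry condition*, the equality of the efforts of coder and decoder. They linked successive codes through Kullback's Minimum Discrimination Information Principle (MDIP). Their argument rests on the frequency ratios of old signals never changing, so it does not apply once speakers keep selecting among those signals. It also gives symmetry no special role, since any entropy proportional to $\log n$ serves equally well.

In this paper we let the speaker economize in an elementary way: offered two signals, the speaker tends to take the easier one. No average cost is computed. We prove that this rule, opposed to the hearer's demand for information, gives $\gamma=1$ for every sufficiently discriminating system of preferences, whatever costs lie behind it. Mandelbrot's shift $b$ turns out to be the exponential of the imbalance between the two efforts, to leading order in the exponent. Thus the symmetry condition of [11] is exactly what separates Zipf's law from Mandelbrot's. We also prove that selection and the MDIP drive a growing code to this state.

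Several tools come from game theory. The code we study is a logit equilibrium [14] of a constant-sum preference game. Its uniqueness, and its computation by multiplicative updates at fixed size and fixed regularization, are known [15–17]. For error-free choices, the continuum version of our equation is the zero-cost case of the equation for the all-pay auction in [18]. Behind it lies the fact that a contest between random variables of given mean has a uniform equilibrium [19]; here the uniform variable is the logarithm of the rank. To our knowledge, the derivation of Zipf's law from such a contest, its universality, its equivalence with the symmetry condition and the convergence under growth are new.

Section II defines the system and its evolution. Section III contains the results and their proofs. Section IV discusses their scope.

## II. The communicative system and its evolution

In this section we specify what the hearer demands, how the speaker chooses, and how the code grows. Logarithms are natural and $L=\log n$. We write $H$ for the entropy and $D(p\|q)=\sum_i p_i\log(p_i/q_i)$ for the Kullback–Leibler divergence.

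### A. The conflict between coder and decoder

As in [11], there are $n$ meanings and $n$ signals $s_1,\dots,s_n$. A *coder* is a channel from the meaning $X_\Omega$, which we take to be uniformly distributed, to the signal $X_s$. We call the distribution $q=(q_1,\dots,q_n)$ of $X_s$ a *code*, and write $q(r)$ for its $r$-th largest entry. A sequence of codes *obeys Zipf's law* if

$$q(\lceil n^x\rceil)=n^{-x+o(1)}\qquad\text{for every }x\in(0,1).\tag{1}$$

Sharper forms will also be obtained.

The efforts of speaker and hearer in [11] are $H(X_s)=H(q)$ and

$$H(X_\Omega|X_s)=L-H(q)+H(X_s|X_\Omega).\tag{2}$$

The symmetry condition is

$$H(X_s)=H(X_\Omega|X_s).\tag{3}$$

By (2), a hearer who tolerates an effort of at most $L-h$ needs

$$H(q)\ge h.$$

We call $h$ the *floor*, and we call the codes satisfying this inequality *admissible*. Condition (3) implies $H(q)\ge L/2$, with equality for deterministic coders. We work with codes, and return to coders in Section III D.

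The speaker's preference among signals is the ingredient that we add to [11]. Let $\pi_{ij}\in[0,1]$ be the probability that $s_i$ is chosen when it competes with $s_j$, so that $\pi_{ij}+\pi_{ji}=1$. Define

$$\Lambda_i(q)=\sum_j q_j\pi_{ji},\qquad W(q,p)=\sum_i p_i\Lambda_i(q).$$

Thus $\Lambda_i(q)$ is the probability that $s_i$ loses to a signal drawn from $q$. Likewise, $W(q,p)=1-W(p,q)$ is the probability that an utterance from $q$ is preferred to an independent utterance from $p$.

We say that $q$ *beats* $p$ if $W(q,p)>1/2$. Borrowing Hamilton's term [20], we call an admissible code *unbeatable* if no admissible code beats it.

### B. The resolution of the speaker's choices

Number the signals from the easiest to the hardest. *Error-free choices* are described by the matrix $\pi^0$ whose entry $\pi^0_{ij}$ is $1$, $1/2$ or $0$ according as $i<j$, $i=j$ or $i>j$. This matrix is the same for every strictly increasing cost function.

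For an arbitrary matrix $\pi$ we define the *resolution* $R$ as the least number $R\ge1$ such that

$$\pi_{ji}\le \frac{R^2}{\log^2(j/i)}\qquad\text{for all } i<j\le n.\tag{4}$$

Our only structural assumption will be $R=o(L)$. Equivalently, for every $\epsilon>0$,

$$\max\{\pi_{ji}: j\ge n^{\epsilon}i\}\to0.$$

Preferences between signals of comparable rank are unrestricted, and may contain ties and cycles.

Often $R$ is bounded. Suppose that the signals have costs with $c_j-c_i\ge\alpha\log(j/i)-\alpha'$ for $i<j$, where $\alpha>0$. This covers logarithmic costs, power costs, and the lengths of all strings over a finite alphabet. Suppose that cost differences are perceived with errors of mean zero and variance at most $v^2$, whose laws may depend on the pair. Chebyshev's inequality then gives $R\le\max\{1,2\alpha'/\alpha,2v/\alpha\}$.

### C. Evolution

To describe growth, fix one preference matrix on an infinite list of signals, floors $h_n<\log n$, and a number $a\in(0,1)$. Start from any code at any finite stage. The code $q^{(n)}$ on $s_1,\dots,s_n$ is obtained from $q^{(n-1)}$ in three steps.

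1. *Growth.* The signal $s_n$ is added, and the code is perturbed into any distribution $p^{(n)}$ with
$$p^{(n)}_i\ge(1-1/n)\,q^{(n-1)}_i\quad(i<n),\qquad p^{(n)}_i\ge n^{-3}\quad(i\le n).$$
For example, a fraction $1/n$ of the utterances may be replaced by uniformly random signals.

2. *Selection.* A fraction $\tau_n=n^{-a}$ of the utterances is produced by drawing two signals and using the winner. This gives
$$\tilde p^{(n)}_i=p^{(n)}_i\left[1+\tau_n\left(1-2\Lambda_i(p^{(n)})\right)\right].$$

3. *Repair.* The hearer's demand is restored according to the MDIP:
$$q^{(n)}=\arg\min\{D(q\|\tilde p^{(n)}): H(q)\ge h_n\}.$$

Unlike in [11], the ratios between old signals are free to change.

## III. The emergence of Zipf's law

We first characterize the unbeatable code and compute it for error-free choices. We then prove that its exponent is universal, relate its shift to the symmetry condition, and determine when its amplitude is universal too. The last subsection shows that evolution reaches this code.

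### A. The unbeatable code

The following lemma is the standard argument for logit equilibria of constant-sum games.

**Lemma 1.** *For every preference matrix and every $\beta>0$, exactly one code $q^\beta$ satisfies*

$$q_i=Z^{-1}e^{-\beta\Lambda_i(q)}\qquad(i\le n),\tag{5}$$

*where $Z$ is the normalization constant. It depends continuously on $\beta$. Moreover $H(q^\beta)=\beta/2+\log Z$, and every code $p$ satisfies*

$$W(q^\beta,p)=\frac12+\frac{D(p\|q^\beta)+H(p)-H(q^\beta)}{\beta}.\tag{6}$$

*If $H(q^\beta)=h$, then $q^\beta$ beats every other admissible code, and so it is the unique unbeatable code.*

*Proof.* A solution $q$ exists by Brouwer's theorem. Taking logarithms in (5) and averaging over $p$ gives
$$\beta W(q,p)=D(p\|q)+H(p)-\log Z.$$
The choice $p=q$ gives the formula for $H(q)$, and (6) follows.

If $q$ and $q'$ are two solutions, adding their identities (6) gives $D(q\|q')+D(q'\|q)=0$, so $q=q'$. Continuity follows from uniqueness and compactness. The last assertion is immediate from (6). ∎

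From now on we write

$$u_i=\beta q^\beta_i,\qquad F(r)=\sum_{i\le r}u_i,\qquad \Phi_i=\sum_j u_j\pi_{ji},\qquad C=\log(\beta/Z).$$

In this notation,

$$\log u_i=C-\Phi_i,\qquad F(n)=\beta,\qquad H(q^\beta)=\frac\beta2+\log\beta-C.\tag{7}$$

### B. Error-free choices

**Theorem 1.** *Let $\pi=\pi^0$, $n\ge2$ and $0<h<\log n$. There is a unique unbeatable code $q^*$. It is decreasing, and for some $\beta>0$ and $b>-1$,*

$$q^*_r=\frac{1}{\beta\,(r+b+\theta_r)},\qquad 0\le\theta_r<\frac13,\qquad r=2,\dots,n.$$

*Proof.* Put $y_r=\Phi_{r+1}-\Phi_r=(u_r+u_{r+1})/2$. Equation (5) is equivalent to

$$\log\frac{u_r}{u_{r+1}}=\frac{u_r+u_{r+1}}2.\tag{8}$$

Hence $u_r=2y_r/(1+e^{-y_r})$ and $u_{r+1}=2y_r/(1+e^{y_r})$, so that

$$\frac1{u_{r+1}}-\frac1{u_r}=\frac{\sinh y_r}{y_r}>1.$$

It follows that $y_r<u_r<1/(r-1)$ for $r\ge2$.

For $0<y\le1$ we have $(\sinh y)/y\le1+y^2/5$. Setting $b=1/u_2-2$ and summing, we obtain $1/u_r=r+b+\theta_r$ with $0\le\theta_r<\pi^2/30<1/3$.

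Finally, $H(q^\beta)\to\log n$ as $\beta\to0$. Since $q^\beta_r<1/\beta$ for $r\ge2$, we also have $H(q^\beta)\to0$ as $\beta\to\infty$. So some $\beta$ has $H(q^\beta)=h$, and Lemma 1 applies. ∎

The recursion (8) contains neither $n$ nor $\beta$. This connects it with the growth rule of [11], in which old signals keep their ratios.

**Corollary 1.** *Let $\pi=\pi^0$, and let $w_1,w_2,\dots$ be positive numbers with $w_1>w_2$. For $n\ge2$ let $\hat q^{(n)}$ be the code proportional to $(w_1,\dots,w_n)$. Each $\hat q^{(n)}$ is unbeatable for the floor $H(\hat q^{(n)})$ if and only if $w$ is proportional to a solution of (8). Such solutions exist, and for them $w_r\propto1/(r+b+\theta_r)$ for $r\ge2$, and*

$$H(\hat q^{(n)})=\tfrac12\log n+\log\log n+O(1).$$

*Proof.* If each $\hat q^{(n)}$ is unbeatable, the proof of Theorem 1 gives $\beta_n$ such that $u=\beta_n\hat q^{(n)}$ solves (8) for $r<n$. The case $r=1$ determines $u_1$ from $w_1/w_2$. So $u_r=(u_1/w_1)w_r$ does not depend on $n$.

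Conversely, (8) reads $u_{r+1}e^{u_{r+1}/2}=u_re^{-u_r/2}$, which has a unique positive solution starting from any $u_1>0$. Each initial segment solves (5) with $\beta_n=F(n)=\log n+O(1)$. The constant $C=\log u_1+u_1/2$ does not depend on $n$, and (7) gives the entropy. ∎

For these codes no value of the entropy has been postulated. The value $\frac12\log n$ required by symmetry is a consequence, to leading order.

### C. Universality of the exponent

We now state the main result.

**Theorem 2.** *For each $n$ let $\pi$ be any preference matrix of resolution $R=o(L)$, and let $h/L\to\nu\in(0,1)$. Put $\Delta=\sqrt{RL}\,\log(L/R)$, so that $\Delta=o(L)$. For all large $n$ there is a unique unbeatable code $q^*=q^\beta$. There are $b>0$ and an integer $r_0=e^{O(\Delta)}$ such that*

$$\frac{e^{-KR}}{\beta(r+b)}\le q^*(r)\le\frac{e^{KR}}{\beta(r+b)}\qquad(2r_0\le r\le n/2),\tag{9}$$

*where $K$ is an absolute constant, and*

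$$\beta=2(L-h)+O(\Delta),\qquad \log b=|2h-L|+O(\Delta).\tag{10}$$

*In particular, for every $x\in(0,1)$,*

$$q^*(\lceil n^x\rceil)=n^{-\max\{x,\,|2\nu-1|\}+o(1)}.$$

*Hence $q^*$ obeys Zipf's law (1) if and only if $\nu=1/2$.*

The difficulty is that $\beta$ is of order $L$ and appears in an exponent. A small change in the preferences could therefore, in principle, change the frequencies by large factors. We exclude this by showing that probability cannot accumulate at any one scale of ranks beyond $r_0$.

*Proof.* Let $\delta=\min\{\nu,1-\nu\}$. We estimate $q^\beta$ uniformly for $\delta L\le\beta\le(2-\delta)L$, and choose $\beta$ at the end.

Divide the signals into blocks

$$B_k=\{i\le n: kR\le\log i<(k+1)R\},\qquad k\ge0,$$

with masses $\mu_k=\sum_{i\in B_k}u_i$. We have $|B_k|\le e^{(k+1)R}$. If a later block is nonempty, we also have $|B_k|\ge(e-1)e^{kR}-1\ge e^{kR-1}$.

Let $E=\pi-\pi^0$, which is an antisymmetric matrix. By (4), for $i\in B_k$ and $j\in B_l$,

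$$|E_{ji}|\le\psi(|k-l|),\qquad \psi(d)=\frac{9}{(d+1)^2}.$$

Put $\ell=288+\lceil3\sqrt{\beta/R}\,\rceil$. Then

$$\sum_{d\ge144}\psi(d)\le\frac1{16},\qquad \beta\psi(\ell)\le R.\tag{11}$$

*Step 1: no late block is heavy.* Let $M(k)=\max_{l\ge k}\mu_l$ and $K_0=1168$. We claim that, for $k'\ge\ell$,

$$M(k'-\ell)\le2M(k')\quad\Longrightarrow\quad M(k')\le K_0R.\tag{12}$$

Choose $k\ge k'$ with $\mu:=\mu_k=M(k')$. We may assume $\mu>0$. By hypothesis, every block of index at least $k-\ell$ has mass at most $2\mu$. Let $S=\sum_{l\le k-144}\mu_l$.

For $i\in B_k$, (11) shows that the blocks of index at most $k-144$ contribute at least $S-\mu/8-R$ to $\Phi_i$. The contribution of $B_k$ itself is known on average, whatever the preferences inside it, because $\pi_{ij}+\pi_{ji}=1$:

$$\sum_{i\in B_k}\frac{u_i}{\mu}\sum_{j\in B_k}u_j\pi_{ji}=\frac\mu2.\tag{13}$$

The average of $\log u_i$ with the same weights $u_i/\mu$ is at least $\log(\mu/|B_k|)$. Averaging $C=\log u_i+\Phi_i$ over $B_k$ therefore gives

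$$C\ge\log\mu-(k+2)R+S+\tfrac38\mu.$$

On the other hand, for $i\in B_{k-288}$, (11) gives $\Phi_i\le S+\mu/8$. Hence

$$\log(2\mu)\ge\log\mu_{k-288}\ge(k-288)R-1+C-S-\frac\mu8\ge\log\mu+\frac\mu4-290R-1.$$

Since $R\ge1$, this yields $\mu\le K_0R$ and proves (12).

Let $J=\lceil\log_2(\beta/R)\rceil$. If $M(J\ell)>K_0R$, then $J$ applications of (12) give $M(0)>2^JK_0R>\beta$. This is impossible, since the total mass is $\beta$. Therefore

$$\mu_k\le K_0R\qquad\text{for all }k\ge J\ell.\tag{14}$$

Set $r_0=\lceil e^{(J+1)\ell R}\rceil$. Then $\log r_0=O(\Delta)$.

*Step 2: the hyperbola.* For $i\ge r_0$, (11) and (14) give $u_i=O(R)$ and $\sum_ju_j|E_{ji}|=O(R)$. Since

$$\Phi_i=F(i)-\frac{u_i}2+\sum_ju_jE_{ji},\tag{15}$$

we obtain $u_i=e^{C-F(i)+O(R)}$. Using $1/(1+u)\le(1-e^{-u})/u\le1$, we find

$$e^{F(i)-C}-e^{F(i-1)-C}=u_ie^{F(i)-C}\,\frac{1-e^{-u_i}}{u_i}=e^{O(R)}.$$

Define $b=e^{F(r_0)-C}$ and sum over $i$. For $2r_0\le i\le n$ this gives

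$$F(i)-C=\log(i+b)+O(R),\qquad u_i=\frac{e^{O(R)}}{i+b}.\tag{16}$$

Now let $2r_0\le r\le n/2$. One of the $r$ most frequent signals has index at least $r$, which gives the upper bound in (9). The $r$ signals $s_r,\dots,s_{2r-1}$ give the lower bound.

*Step 3: the two constants.* Let $\varphi=F(r_0)$, and average $C=\log u_i+\Phi_i$ over $i\le r_0$ with weights $u_i/\varphi$.

The average of $\log u_i$ lies between $\log\varphi-\log r_0$ and $\log\varphi$. The signals $j\le r_0$ contribute $\varphi/2$ to the average of $\Phi_i$, as in (13). If $r_0\in B_{k_0}$, the remaining signals contribute at most $\sum_{l\ge k_0}\mu_l\psi(l-k_0)=O(R)$. Thus

$$C=\frac\varphi2+\log\varphi+O(\Delta),\qquad \log b=\varphi-C=\frac\varphi2-\log\varphi+O(\Delta).$$

If $\varphi\ge1$, the term $\log\varphi\le\log 2L$ is $O(\Delta)$. If $\varphi<1$, the term $\varphi/2$ is $O(\Delta)$. In both cases

$$\log b=|C|+O(\Delta).$$

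At $i=n$, equation (16) now gives

$$\beta-C=\max\{L,|C|\}+O(\Delta).$$

If $C\ge L$, then $\beta\ge2L-O(\Delta)$. If $C\le-L$, then $\beta=O(\Delta)$. Both are excluded by the range of $\beta$. Hence $C=\beta-L+O(\Delta)$, and (7) gives

$$H(q^\beta)=L-\frac\beta2+O(\Delta).$$

For large $n$ this exceeds $h$ at $\beta=\delta L$ and is less than $h$ at $\beta=(2-\delta)L$. So some intermediate $\beta$ has $H(q^\beta)=h$, and by Lemma 1 this code is the unique unbeatable one. For this $\beta$ we have $\beta=2(L-h)+O(\Delta)$ and $C=L-2h+O(\Delta)$, which gives (10). ∎

The dependence on $R$ is optimal. Let signals in the same block $B_k$ tie, and let earlier blocks always win. The resolution is at most $R$. By (5), $q^\beta$ is constant on each block and decreases from block to block. Thus $r\,q^\beta(r)$ varies by a factor of about $e^R$ across a block, and the exponent $KR$ in (9) cannot be replaced by $o(R)$.

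The same example shows that the hypothesis $R=o(L)$ cannot be dropped. Take blocks of width $\epsilon L$ with $\epsilon<1/2$, and $h=L/2$. As $\beta\to\infty$ the code $q^\beta$ concentrates on $B_0$, so some $q^\beta$ has entropy $h$ and is the unbeatable code. It violates (1).

### D. The role of the symmetry condition

We now pass from codes to coders.

**Corollary 2.**

*(i) Under the hypotheses of Theorem 2, $q^*$ is the output of a coder with $H(X_s|X_\Omega)\to0$. For this coder,*

$$\beta=2H(X_\Omega|X_s)+o(L),\qquad \log b=\big|H(X_s)-H(X_\Omega|X_s)\big|+o(L).\tag{17}$$

*(ii) If $R=o(L)$, there are numbers $\delta_n\to0$ and, for large $n$, coders satisfying (3) exactly, whose outputs $q^*$ obey Zipf's law and have the following property. If $p$ is the output of any coder satisfying (3), then either $q^*$ beats $p$ or $D(p\|q^*)\le\delta_n$.*

*Proof.* (i) Cut $[0,1]$ into $n$ equal intervals, one for each meaning. Cut it also into consecutive intervals of lengths $q^*_1,\dots,q^*_n$, one for each signal. A uniform point of $[0,1]$ then defines $(X_\Omega,X_s)$.

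Let $f$ be the fraction of meanings that are split between several signals. With $r=\lceil n/L\rceil$, equation (16) gives

$$f\le\frac rn+\sum_{i>r}q_i^*\le\frac rn+\frac{\log L+O(R)}{\beta}\to0.$$

There are fewer than $n$ cuts between signals, so a split meaning meets at most $1+1/f$ signals on average. By concavity, $H(X_s|X_\Omega)\le f\log(1+1/f)\to0$. Now (17) follows from (2) and (10).

(ii) The last bound is at most some $\delta_n\to0$, uniformly for $L/2\le h\le L/2+1$. Take $h=(L+\delta_n)/2$. The coder just built has $H(X_\Omega,X_s)\le2h$. The coder that draws its signal from $q^*$ independently of the meaning has $H(X_\Omega,X_s)=L+h\ge2h$. Some mixture of the two therefore has $H(X_\Omega,X_s)=2h=2H(X_s)$, which is (3). Its output $q^*$ obeys Zipf's law by Theorem 2.

Any coder satisfying (3) has $H(p)\ge L/2$. So (6) gives
$$\beta\left[W(q^*,p)-\tfrac12\right]\ge D(p\|q^*)-\delta_n/2,$$
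which proves the last assertion. ∎

### E. The exact amplitude

When $R$ is bounded, (9) leaves only a bounded factor undetermined. We now decide when this factor tends to 1.

Call a sequence of ranks $r=r_n$ *interior* if $n^{|2\nu-1|+\epsilon}\le r\le n^{1-\epsilon}$ for some $\epsilon>0$ and all large $n$. Define the *bias* at $s_i$ by

$$\xi_i=\sum_{j\le n}\frac{\pi_{ji}-\pi^0_{ji}}{j}.$$

It is computed directly from the preferences.

**Theorem 3.** *Under the hypotheses of Theorem 2, suppose that $R$ is bounded. The following are equivalent.*

*(a) Along every interior sequence,*

$$q^*_r\sim\frac1{2(1-\nu)\,r\log n}.\tag{18}$$

*(b) $\xi_{r'}-\xi_r\to0$ for all interior sequences $r,r'$ such that $\log(r'/r)$ is bounded.*

*When they hold, (18) also holds for the ordered frequencies $q^*(r)$.*

For example, let $\pi_{ji}=G(\log i-\log j)$, where $G$ is nondecreasing, $G(t)+G(-t)=1$, and $G(-t)=O(t^{-2})$ as $t\to\infty$. Along interior sequences $\xi_r$ is a Riemann sum for the integral of an odd integrable function, so $\xi_r\to0$. Thus (18) holds whatever the shape and width of $G$. This includes the Bradley–Terry rules $\pi_{ji}=i^\alpha/(i^\alpha+j^\alpha)$ for every $\alpha>0$.

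*Proof.* We use a cut-off argument of the kind that proves Liouville theorems. Fix an interior sequence $r$ and put

$$t_i=\log(i/r),\qquad g_i=\log(iu_i),\qquad \sigma_i=u_i-\frac1i,\qquad A_i=\sum_j\sigma_jE_{ji}.$$

By (10), statement (18) says that $g_r\to0$. A *window* is a set $\{i:|t_i|\le X\}$ with $X$ fixed. Below, $K$ denotes constants independent of $X$ and $n$, and $o(1)$ refers to $n\to\infty$ with $X$ fixed.

By (16), $|\sigma_j|\le K/j$ for $j\ge2r_0$, and $|g_i|\le K$ on any window once $n$ is large. On windows we therefore have $|g_i|\le Ki|\sigma_i|$ and $\sigma_ig_i\ge i\sigma_i^2/K$.

By (4), $|E_{ji}|\le K/(1+|t_i-t_j|)^2$. The indices $j<2r_0$ satisfy $\sum_j|\sigma_j|=O(L)$, and $|E_{ji}|=O(L^{-2})$ for $i$ in a window. Their contribution to $\sum_j|\sigma_jE_{ji}|$ is thus $o(1)$. Consequently $|A_i|\le K$ on windows, and the terms of $A_i$ with $|t_j-t_i|\ge X$ sum to at most $K/X+o(1)$ in absolute value.

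Let $S_i=\sum_{j\le i}\sigma_j+\gamma_{\rm E}-C+\xi_r$, where $\gamma_{\rm E}$ is Euler's constant. By (7) and (15), uniformly on windows,

$$g_i=-\frac{S_i+S_{i-1}}2-A_i-(\xi_i-\xi_r)+o(1).\tag{19}$$

Define

$$Y(X)=\limsup_n\sum_{|t_i|\le X}|\sigma_i|,\qquad Q(X)=\limsup_n\sum_{|t_i|\le X}i\sigma_i^2.$$

We have $Y(X)\le KX$, and $Y(X)^2\le2XQ(X)$ by the Cauchy–Schwarz inequality. If $Y\equiv0$, then $A_i\to0$ and $S_i-S_r\to0$ uniformly on windows, and (19) gives

$$g_i-g_r=-(\xi_i-\xi_r)+o(1).\tag{20}$$

Assume (a). Then $g_i\to0$ uniformly on windows, so $Y\equiv0$, and (20) gives (b).

Assume (b), so that $\xi_i-\xi_r\to0$ uniformly on windows. It suffices to prove $Y\equiv0$. Indeed, (20) then makes $g_i-g_r$ tend to zero uniformly for $|t_i|\le1$, and $Y(1)=0$ forces $g_r\to0$.

Let $X\ge2$. Let $\chi_i$ equal 1 for $|t_i|\le X$, equal 0 for $|t_i|\ge2X$, and be linear in $t_i$ in between. Multiply (19) by $\chi_i\sigma_i$ and sum. Using $\sigma_i=S_i-S_{i-1}$ and the antisymmetry of $E$, we get

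$$\sum_i\chi_i\sigma_ig_i=\frac12\sum_i(\chi_{i+1}-\chi_i)S_i^2-\frac12\sum_{i,j}(\chi_i-\chi_j)\sigma_i\sigma_jE_{ji}+o(1).$$

In the first sum on the right, only indices with $|t_i|\le3X$ occur, and $|\chi_{i+1}-\chi_i|\le1/(iX)$. By (19), $|S_i|\le|g_i|+|A_i|+o(1)\le K$. Splitting the sum defining $A_i$ at $|t_j|=4X$, we find

$$\sum_{|t_i|\le3X}\frac{|g_i|+|A_i|}{i}\le K\,[Y(4X)+1]+o(1).$$

So the first sum is at most $K[Y(4X)+1]/X+o(1)$.

Every nonzero term of the double sum has an index with $|t|\le2X$. Half of its absolute value is therefore at most

$$\sum_{|t_i|\le2X}|\sigma_i|\sum_j\min\Big\{1,\frac{|t_i-t_j|}X\Big\}|\sigma_jE_{ji}|\le K\,\frac{\log X}{X}\,Y(2X)+o(1).$$

Combining the two estimates,

$$Q(X)\le K\,\frac{\log X}{X}\,[Y(4X)+1].\tag{21}$$

Inserting $Y(4X)\le KX$ gives $Q(X)\le K\log X$, and hence $Y(X)\le K\sqrt{X\log X}$. Inserting this improved bound in (21) shows that $Q(X)\to0$ as $X\to\infty$. Since $Q$ is nondecreasing, $Q\equiv0$ and $Y\equiv0$. This proves (a).

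For the ordered frequencies, note that (a) holds uniformly on windows. For large $X$, (16) shows that the signals with $t_i>X$ have $u_i<1/(2r)$. There are at most $re^{-X}$ signals with $t_i<-X$. Sorting, and then letting $X\to\infty$, gives $\beta r\,q^*(r)\to1$. ∎

### F. Convergence under selection and the MDIP

**Theorem 4.** *Consider the evolution of Section II C. Suppose that the preferences among the first $n$ signals have resolution $o(\log n)$, that $h_n/\log n\to\nu\in(0,1)$, and that $h_{n+1}-h_n=O(1/n)$. Let $q^{*(n)}$ be the unbeatable code at stage $n$. For every initial code and every allowed sequence of perturbations,*

$$\|q^{(n)}-q^{*(n)}\|_1=O(n^{-c}),\qquad c=\tfrac16\min\{a,(1-a)/2\}.$$

*Along interior sequences, $q^{(n)}(r)$ satisfies (9) with a larger $K$. It also satisfies (18) if the resolution is bounded and condition (b) of Theorem 3 holds. In particular, if $\nu=1/2$, the evolving code obeys Zipf's law.*

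*Proof.* We use three standard inequalities [21].

- Pinsker's inequality: $\|p-q\|_1^2\le2D(p\|q)$.
- Continuity of entropy: on $N$ points, $|H(p)-H(q)|\le d\log(N/d)$ if $d=\|p-q\|_1\le1/2$.
- The Pythagorean inequality: if $q$ minimizes $D(\cdot\|p)$ over a closed convex set, then $D(z\|q)\le D(z\|p)$ for every $z$ in that set.

Fix a large $N$. Let $q^*=q^{*(N)}$, with parameter $\beta$, and put

$$L=\log N,\qquad \eta=N^{-6c},\qquad m=\lfloor N^{(1+a)/2}\rfloor.$$

We follow the stages $N-m\le n\le N$, extending codes by zeros to $N$ signals. On these stages $m/N$, $\tau_n$ and $1/(n\tau_n)$ are all $O(\eta)$, while $\sum_n\tau_n\ge1/\eta$. We write $\bar\eta$ for any quantity bounded by $N^{o(1)}\eta$, uniformly over these stages.

We first construct a code close to $q^*$ that is admissible at all these stages. By (16), the last $m$ signals have total probability $\bar\eta$ under $q^*$. Condition $q^*$ on the first $N-m$ signals. This changes its entropy by $\bar\eta$. Next mix in the uniform distribution on these signals, with weight $\rho$. By concavity, this raises the entropy by at least $\rho$ for large $N$, because $\nu<1$. Since $h_n=h_N+O(\eta)$, a suitable weight $\rho=\bar\eta$ gives a code $z$, supported on the first $N-m$ signals, with

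$$H(z)\ge h_n\quad(N-m\le n\le N),\qquad \|z-q^*\|_1\le\bar\eta.$$

Let $V_n=D(z\|p^{(n)})$, so that $0\le V_n\le3\log n$. We follow this quantity through one cycle. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, selection gives

$$D(z\|\tilde p^{(n)})\le V_n-\tau_n\left[2W(z,p^{(n)})-1\right]+\tau_n^2.$$

Repair does not increase the divergence from $z$, by the Pythagorean inequality. The next growth step increases it by at most $\log(1+1/n)\le1/n$.

We have $\|p^{(n)}-q^{(n-1)}\|_1\le2/n$, so $H(p^{(n)})\ge h_N-\bar\eta$. Identity (6) then gives

$$W(z,p^{(n)})\ge W(q^*,p^{(n)})-\bar\eta\ge\frac12+\frac{D(p^{(n)}\|q^*)}{\beta}-\bar\eta.$$

Altogether,

$$V_{n+1}\le V_n-\tau_n\left[\frac2\beta D(p^{(n)}\|q^*)-\bar\eta\right].$$

For $n^{-3}\le y\le x\le1$ we have $x\log(x/y)\le(x-y)(3\log n+1)$. Hence $V_n\le(3L+1)\|z-p^{(n)}\|_1$. By Pinsker's inequality, $\|z-p^{(n)}\|_1^2\le4D(p^{(n)}\|q^*)+\bar\eta$. Since $\beta\le2L$, we conclude that

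$$V_{n+1}\le V_n-\tau_n\left[\frac{V_n^2}{KL^3}-\bar\eta\right].\tag{22}$$

Whenever $V_n\ge\eta^{1/3}$, (22) lowers $V$ by at least $\tau_n\eta^{2/3}/(2KL^3)$. If this happened at every stage, the total decrease would be at least $\eta^{-1/3}/(2KL^3)$, which exceeds $3L$. So $V_n<\eta^{1/3}$ at some stage. From then on, $V$ can rise only from below $\eta^{1/3}$, and by at most $\bar\eta$ in one step. Therefore $V_{N+1}\le2\eta^{1/3}$.

Pinsker's inequality now gives

$$\|q^{(N)}-q^*\|_1\le\frac2N+2\eta^{1/6}+\bar\eta=O(N^{-c}).$$

It remains to pass to individual ranks. Sorting does not increase the $\ell^1$ distance. Fix $\lambda\in(0,1/2)$. Averaging over the ranks between $(1-\lambda)r$ and $r$, and between $r$ and $(1+\lambda)r$, gives

$$q^*(\lceil(1+\lambda)r\rceil)-O(N^{-c}/r)\le q^{(N)}(r)\le q^*(\lfloor(1-\lambda)r\rfloor)+O(N^{-c}/r).$$

Along interior sequences the main terms are $N^{o(1)}/r$, so the errors are negligible. This transfers (9) to $q^{(N)}$. Letting $\lambda\to0$ transfers (18). ∎

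## IV. Discussion

We have obtained Zipf's law from a conflict between speaker and hearer without choosing a cost function. Each ingredient has a separate role:

- Pairwise choice, opposed to a floor on the entropy, fixes the exponent at 1. This holds for every $\nu\in(0,1)$ and all preferences of resolution $o(\log n)$.
- The balance of efforts fixes the range of the law. By (17), an imbalance in either direction flattens the distribution up to a polynomially large rank, and symmetry removes this plateau.
- Weak selection together with the MDIP leads a growing code to this state, whatever its history.

The first point distinguishes the mechanism from the minimization of mean cost. At given entropy, the latter yields $q_i\propto e^{-\beta c_i}$, so the shape of the distribution reproduces that of the costs. In a pairwise comparison, the penalty of a signal is the frequency with which it meets an easier one, and the code itself generates this penalty. Equation (16) shows that it becomes logarithmic in the shifted rank. The logarithmic cost postulated in [2,5,6] is thus an outcome here.

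This also suggests a test. Distorting the costs of the signals, while keeping their order and keeping them distinguishable, should change the shape of the distribution under mean-cost minimization. Under pairwise choice it should leave the exponent at 1.

The results have limits. Theorem 1 holds for every $n$, but the statements for noisy choices are asymptotic, their constants are not optimized, and they give no detailed description of the first $n^{o(1)}$ ranks. The reading of the floor as a balance of efforts uses $n$ equiprobable meanings. Convergence is proved for selection of strength $n^{-a}$ per new signal, with $0<a<1$. Whether speakers actually economize by pairwise comparison is an empirical question that these theorems do not address.

## References

[1] G. K. Zipf, *Human Behavior and the Principle of Least Effort* (Addison-Wesley, 1949).

[2] B. Mandelbrot, in *Communication Theory*, edited by W. Jackson (Butterworths, 1953), p. 486.

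[3] H. A. Simon, Biometrika **42**, 425 (1955).

[4] D. J. Schwab, I. Nemenman and P. Mehta, Phys. Rev. Lett. **113**, 068102 (2014).

[5] M. Visser, New J. Phys. **15**, 043021 (2013).

[6] C. Salge, N. Ay, D. Polani and M. Prokopenko, PLoS ONE **10**, e0139475 (2015).

[7] R. Ferrer-i-Cancho, *On the class of coding optimality of human languages and the origins of Zipf's law*, arXiv:2505.20015.

[8] R. Ferrer i Cancho and R. V. Solé, Proc. Natl. Acad. Sci. USA **100**, 788 (2003).

[9] M. Prokopenko, N. Ay, O. Obst and D. Polani, J. Stat. Mech. P11025 (2010).

[10] R. Dickman, N. R. Moloney and E. G. Altmann, *Analysis of an information-theoretic model for communication*, arXiv:1207.0238.

[11] B. Corominas-Murtra, J. Fortuny and R. V. Solé, Phys. Rev. E **83**, 036115 (2011); arXiv:1008.0938.

[12] B. Corominas-Murtra and R. V. Solé, Phys. Rev. E **82**, 011102 (2010).

[13] P. Harremoës and F. Topsøe, Entropy **3**, 191 (2001).

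[14] R. D. McKelvey and T. R. Palfrey, Games Econ. Behav. **10**, 6 (1995).

[15] R. Munos et al., *Nash learning from human feedback*, arXiv:2312.00886.

[16] S. Sokota et al., *A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games*, arXiv:2206.05825.

[17] T. Yang et al., *Faster WIND: accelerating iterative best-of-N distillation for LLM alignment*, arXiv:2410.20727.

[18] S. P. Anderson, J. K. Goeree and C. A. Holt, J. Polit. Econ. **106**, 828 (1998).

[19] R. M. Bell and T. M. Cover, Math. Oper. Res. **5**, 161 (1980).

[20] W. D. Hamilton, Science **156**, 477 (1967).

[21] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006), Sections 11.6 and 17.3.
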